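# The Sample Complexity of Continuous Data Assimilation with Learned Surrogate Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nudging with a learned surrogate tracks the true state up to an error floor. Existing bounds on the training data needed to lower this floor are finite-dimensional and require accuracy on a whole absorbing ball. This paper determines the sample complexity for semilinear parabolic equations with an unknown analytic nonlinearity. Suppose that the eigenvalues of the dissipation grow like $\varkappa j^a$ and that the trajectories have entropy rate $\mathfrak h$. We show that accuracy $\varepsilon$ can be reached, and then kept for all time, with a total of
$$\exp\Big((1+o(1))\big(c_a\,\mathfrak h\,\varkappa^{-1}\log(1/\varepsilon)\big)^{1/(2+a)}\Big)$$
evaluations of the true vector field, where $c_a$ is explicit. The evaluations are made at the filter's own states, so the full true state is never needed. We then prove that no algorithm can improve the exponent or the constant $c_a$. The upper bound covers the two-dimensional Navier–Stokes equations, where kernel interpolation achieves it. It also gives guarantees for random snapshots and noisy labels.

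## 1 Introduction

Let a state $u$ in a Hilbert space evolve according to
$$\dot u+Au=G(u),\tag{1.1}$$
where the dissipation $A$ is known and $G$ is unknown or costly to evaluate. Only coarse observations $I_hu(t)$ are available. Surrogate nudging estimates $u$ by solving
$$\dot v+Av=\widehat G(v)-\mu(I_hv-I_hu),\tag{1.2}$$
with $\widehat G$ learned from $M$ labels $G(z_1),\dots,G(z_M)$. How large must $M$ be to ensure that $\limsup_{t\to\infty}\|v(t)-u(t)\|\le\varepsilon$?

Li and Sanz-Alonso [1] gave sufficient sample sizes in $\mathbb R^d$. They assume either a finite dictionary containing the truth, or samples that fill an absorbing ball and carry derivatives up to order $\lfloor d/2\rfloor+2$. They leave the infinite-dimensional problem open.

We solve this problem for analytic $G$. For the two-dimensional Navier–Stokes equations with viscosity $\nu$ on a domain $\Omega$, our bound is
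$$\log M\le(1+o(1))\Big(\frac{\pi\,|\Omega|\,\mathfrak h}{2\nu}\,\log\frac1\varepsilon\Big)^{1/3}.\tag{1.3}$$
Thus $M$ is smaller than every power of $1/\varepsilon$. The dimension of the attractor does not enter the leading term.

### 1.1 Main contributions and outline

- Section 2 states the assumptions and checks them for the Navier–Stokes equations.
- Section 3 introduces a nudging algorithm that requests a label only when its surrogate is too uncertain at the current estimate. Theorem 3.3 shows that it meets a prescribed tolerance at all times.
- Section 4 counts the labels. The main result is Theorem 4.3, which requires no invariant measure, mixing or derivative labels. Corollaries 4.4 and 4.5 treat noisy labels and offline training.
- Section 5 gives the matching lower bound, Theorem 5.1. It applies to all adaptive randomized algorithms, whether or not they use nudging.

### 1.2 Related work

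**Data assimilation with surrogates.** The feedback in (1.2) is that of Azouani, Olson and Titi [2]. Error floors for learned models were obtained for nudging in [1] and for ensemble Kalman filters in [3]. Polynomial sample complexity for neural operator approximations of dissipative flows is proved in [4], which leaves the coupling to data assimilation for future work.

**Operator learning and widths.** Operators of finite smoothness cannot be learned at algebraic rates [5]. For holomorphic operators, the optimal rates in [6, 7] are algebraic and depend on an assumed decay of the input coordinates. Kolmogorov widths are studied under holomorphic maps in [8], and from below for attractors in [9]. Sharp constants for holomorphic functions of finitely many variables appear in [10]. Here there are infinitely many variables, and the dynamics determine both the rate and its constant.

**Methods.** Tabulating a model on demand goes back at least to Pope [11], and uncertainty-triggered updates appear in [12]. Proposition 4.2 bounds a variant of the eluder dimension [13], using the determinant method of [14]. Appendix A uses mode-by-mode trapping regions as in [15], and auxiliary variables inspired by the mixed coordinates of [16]. Appendix C adapts random coding for quantum channels [17] and uses Glauber's representation of thermal states [18].

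## 2 Dynamics and observations: setting and examples

### 2.1 Dynamics model

**Assumption 2.1 (Linear dissipation).** The operator $A$ is self-adjoint on a real Hilbert space $H$. It has an orthonormal eigenbasis $(e_j)$ with eigenvalues $1\le\lambda_1\le\lambda_2\le\cdots$, and $\lambda_j\sim\varkappa j^a$ for some $a,\varkappa>0$.

The condition $\lambda_1\ge1$ is a choice of time unit. Fix $0<\beta<\vartheta<1/2$ and set $V=D(A^{1/2})$ and $X=D(A^\beta)$. For $R,r>0$, define a ball and its complex neighborhood by
$$\mathcal B=\{z\in X:\|z\|_X\le R\},\qquad \mathcal T_r=\mathcal B+\{w\in X_{\mathbb C}:\|w\|_X<r\}.$$
We write $H^\infty(\cdot)$ for bounded holomorphic functions with the supremum norm.

**Assumption 2.2 (Model class).** A nonempty, convex, symmetric set $\mathcal F\subset H^\infty(\mathcal T_r)$ is known. Its elements are real at real points and bounded by $B$. The true $G$ belongs to
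$$\mathcal G=\{G:\mathcal T_r\to V'_{\mathbb C}\ :\ \langle G(\cdot),\xi\rangle\in\mathcal F\text{ for all }\xi\in V,\ \|\xi\|_V\le1\}.$$

The *full class* is obtained by taking all such functions for $\mathcal F$. By Cauchy's estimate, elements of $\mathcal F$ and $\mathcal G$ are Lipschitz on $\mathcal T_{r/2}$ with constant $K:=3B/r$. A mild solution $u\in C([0,\infty);\mathcal B)$ of (1.1) is called *admissible*.

**Assumption 2.3 (Entropy rate).** The truth belongs to a family $\mathcal U$ of admissible solutions, possibly a single one, for which there are $C_0,D,\mathfrak h>0$ with the following property. For all $s\ge0$ and $\delta\in(0,1]$, the segments
$$u(t+\cdot)|_{[0,s]},\qquad u\in\mathcal U,\quad t\ge1+\log(1/\delta),$$
can be split into at most $C_0\delta^{-D}e^{\mathfrak hs}$ sets of diameter at most $\delta$ in $C([0,s];X)$.

This is a quantitative form of the condition that the topological entropy is at most $\mathfrak h$. It names a constant and excludes no system, as the next lemma shows. The proof is in Appendix A.

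**Lemma 2.4.** *The family of all admissible solutions satisfies Assumption 2.3, with constants depending only on $A,\beta,R,r,B$.*

Our results are expressed through
$$z_a=\Gamma(1+\tfrac1a)\,\zeta(1+\tfrac1a),\qquad b=\frac{(1+a)^{1+a}}{\varkappa}\Big(\frac{z_a}{a}\Big)^a,\qquad c_*=(2+a)\,b\,\mathfrak h,$$
where $\zeta$ is Riemann's function, and
$$\ell(\varepsilon)=\big(c_*\log(1/\varepsilon)\big)^{1/(2+a)}.\tag{2.1}$$
All $o(1)$ terms are uniform over $G$ and $\mathcal U$ when $A$ and the constants in the assumptions are fixed.

**Example 2.5 (Navier–Stokes).** Let $\Omega\subset\mathbb R^2$ be smooth and bounded, let $A$ be $\nu$ times the no-slip Stokes operator, and let $f\in H$. Then
$$\langle G(z),\xi\rangle=\langle f,\xi\rangle+\int_\Omega z\otimes z:\nabla\xi .$$
For $\beta>1/4$, extension by zero gives $X\subset H^{2\beta}(\mathbb R^2)\subset L^4$, so $G:X\to V'$ is a continuous polynomial. All solutions enter and remain in a fixed ball of $V$ [20]. Weyl's law [21] gives $a=1$ and $\varkappa=4\pi\nu/|\Omega|$. Hence $c_*=\pi|\Omega|\mathfrak h/(2\nu)$, as in (1.3).

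### 2.2 Observation model

**Assumption 2.6 (Feedback).** The operator $I_h:X\to H$ is linear, and $\|z-I_hz\|_H\le c_0h^{2\beta}\|z\|_X$. Moreover,
$$\mu\ge2,\qquad K\,\Gamma(\tfrac12-\beta)\,(\mu/2)^{\beta-1/2}\le\tfrac1{128},\qquad c_0(\mu h^2)^\beta\le\tfrac1{16}.$$

The approximation property follows by interpolation if $I_h$ is uniformly bounded on $H$ and $\|z-I_hz\|_H\le Ch\|z\|_V$, as in [1]. It therefore covers spectral projections and local averages. The parameter conditions have the usual form: $\mu$ is large and $\mu h^2$ is small. They do not involve $\varepsilon$.

## 3 Nudging accuracy with surrogates trained on demand

### 3.1 Stability

**Lemma 3.1.** *Let Assumptions 2.1 and 2.6 hold. Suppose that $\dot w+Aw+\mu I_hw=g$, where $\|g(t)\|_{V'}\le K\|w(t)\|_X+\varrho(t)$ and $e^t\varrho(t)$ is positive and nondecreasing. Then*
$$\|w(t)\|_X\le2e^{-t}\|w(0)\|_X+\frac{\varrho(t)}{64K}.$$

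*Proof.* Duhamel's formula for $A+\mu$ and the bound $\|A^\gamma e^{-tA}\|\le t^{-\gamma}$, $0\le\gamma\le1$, give
$$\|w(t)\|_X\le e^{-\mu t}\|w(0)\|_X+\int_0^te^{-\mu s}\Big(s^{-\beta-\frac12}\|g(t-s)\|_{V'}+\mu c_0h^{2\beta}s^{-\beta}\|w(t-s)\|_X\Big)ds.$$
Put $m(t)=e^{-t}\|w(0)\|_X+\varrho(t)/(128K)$. Then $m(t-s)\le e^sm(t)$, and likewise for $\varrho$. By Assumption 2.6,
$$K\int_0^\infty e^{(1-\mu)s}s^{-\beta-\frac12}\,ds\le\tfrac1{128},\qquad \mu c_0h^{2\beta}\int_0^\infty e^{(1-\mu)s}s^{-\beta}\,ds\le\tfrac14 .$$
The supremum $y$ of $\|w\|_X/m$ on any interval $[0,T]$ therefore satisfies $y\le1+y/2$. ∎

### 3.2 The algorithm

A data set $\mathcal D$ consists of points $z_i\in\mathcal B$, labels $Y_i$, and known error bounds $\eta_i\ge\|Y_i-G(z_i)\|_{V'}$. A surrogate *fits* $\mathcal D$ if $\widehat G\in\mathcal G$ and $\|\widehat G(z_i)-Y_i\|_{V'}\le\eta_i$ for all $i$. Define the uncertainty
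$$\sigma_{\mathcal D}(z)=\sup\{|\phi(z)|:\phi\in\mathcal F,\ |\phi(z_i)|\le\eta_i\text{ for all }i\}.$$
It is $K$-Lipschitz on $\mathcal B$. Since $(\widehat G-G)/2\in\mathcal G$, every fitting surrogate satisfies
$$\|\widehat G(z)-G(z)\|_{V'}\le2\sigma_{\mathcal D}(z),\qquad z\in\mathcal B.\tag{3.1}$$

Let $\pi_{\mathcal B}$ be the nearest-point projection of $X$ onto $\mathcal B$. A *tolerance* is a continuous, nonincreasing function $\varepsilon(t)$ such that $\varepsilon(0)=8R$ and $e^t\varepsilon(t)$ is nondecreasing. We allow an observation error $\mathcal E(t)$.

**Algorithm 3.2.** Start with $v(0)=0$ and no data. Using any fitting surrogate, solve
$$\dot v+Av=\widehat G(\pi_{\mathcal B}v)-\mu(I_hv-I_hu-\mathcal E).\tag{3.2}$$
Whenever $\sigma_{\mathcal D}(\pi_{\mathcal B}v(t))\ge16K\varepsilon(t)$, request a label at $\pi_{\mathcal B}v(t)$ and refit. The label must have an error bound
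$$\eta\le K\varepsilon(t)\exp\big(-|\log\varepsilon(t)|^{1/2}\big).\tag{3.3}$$

**Theorem 3.3 (Tracking).** *Let Assumptions 2.1, 2.2 and 2.6 hold. Let $u$ be admissible and suppose that $\mu\|\mathcal E(t)\|_{V'}\le16K\varepsilon(t)$. Then Algorithm 3.2 is defined for all time, and*
$$\|v(t)-u(t)\|_X\le\varepsilon(t)\qquad\text{for all }t\ge0.$$

*Proof.* Between requests, the right side of (3.2) is globally Lipschitz from $X$ to $V'$, so the equation is well posed [19]. By (3.1), Lemma 3.1 applies to $w=v-u$ with $\varrho=48K\varepsilon(t)$. It gives $\|w(t)\|_X\le2Re^{-t}+\frac34\varepsilon(t)\le\varepsilon(t)$.

It remains to show that requests do not accumulate. The right side of (3.2) is bounded in $V'$ and $v(0)=0$. Hence $v$ stays in a fixed ball of $D(A^\vartheta)$, which is compact in $X$.

Say that a request at time $t$ has *level* $\delta\in2^{\mathbb Z}$ if $\delta<16K\varepsilon(t)\le2\delta$. Two requests $i<j$ of level $\delta$ satisfy $\delta<\eta_i+K\|z_i-z_j\|_X$, with $\eta_i\le\delta/8$. Points requested at one level are thus separated, and their number is bounded by a packing number of a fixed compact set. A bounded time interval meets only finitely many levels. ∎

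**Example 3.4 (Kernel interpolation).** Let $\mathcal F$ be the ball of radius $B_0$ in the reproducing kernel Hilbert space of $k(z,z')=\exp\langle z,z'\rangle_X$. Assumption 2.2 allows this choice, with $B=B_0e^{(R+r)^2/2}$. For exact labels, put $\mathbf K=(k(z_i,z_j))$ and $\mathbf k(z)=(k(z_i,z))$. Then the algorithm is explicit:
$$\widehat G(z)=\sum_iY_i\,(\mathbf K^{-1}\mathbf k(z))_i,\qquad \sigma_{\mathcal D}(z)^2=B_0^2\big(k(z,z)-\mathbf k(z)^\top\mathbf K^{-1}\mathbf k(z)\big).$$
This $\widehat G$ fits, because interpolation is an orthogonal projection in the kernel space.

For large $B_0$ the class contains Example 2.5. Indeed, a quadratic form lies in the kernel space if it is Hilbert–Schmidt. On $H^{2\beta}(\mathbb R^2)$ with $\beta>1/4$, the form $\int gz^2$ has squared Hilbert–Schmidt norm
$$C\iint|\hat g(p-q)|^2\langle p\rangle^{-4\beta}\langle q\rangle^{-4\beta}\,dp\,dq\le C\|g\|_{L^2}^2\int\langle p\rangle^{-8\beta}dp<\infty.$$

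## 4 Sample complexity: learning surrogates along trajectories

All assumptions of Section 2 are now in force.

Requiring accuracy on a whole absorbing ball would force an algebraic rate. Given $M$ points, some unit vector $e\in X$ in the span of $e_1,\dots,e_{M+1}$ is orthogonal to them. The function $\langle\cdot,e\rangle_X$ vanishes on the data, yet reaches $\lambda_{M+1}^{\beta-1/2}$ on the unit ball of $V$. We therefore work on the sets
$$\mathcal A_L=\{u(t):u\in\mathcal U,\ t\ge\sqrt L\}.$$

### 4.1 Approximation inputs

**Proposition 4.1.** *For all large $L$ there is a linear map $\mathsf R_L:H^\infty(\mathcal T_{r/2})\to\ell^\infty(\mathcal A_L)$ with*
$$\log\operatorname{rank}\mathsf R_L\le(1+o(1))(c_*L)^{1/(2+a)},\qquad \sup_{\mathcal A_L}|\phi-\mathsf R_L\phi|\le e^{-L}\|\phi\|_\infty .$$

The proof is in Appendix A. The following count explains the constant. Looking back a time $s$, there are about $e^{\mathfrak hs}$ histories. Along each, $\exp((bE)^{1/(1+a)})$ linear conditions remove all monomials that dissipate at a rate below $E$. A budget of $e^\ell$ conditions therefore buys the decay exponent
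$$\int_0^{\ell/\mathfrak h}b^{-1}(\ell-\mathfrak hs)^{1+a}\,ds=\ell^{2+a}/c_*.$$

The requested points are not in $\mathcal A_L$. Their distance to it may be as large as the tolerance, in any of infinitely many directions. The next result, proved in Appendix B, shows that this does not change the count.

**Proposition 4.2.** *Let $\delta=e^{-L}$. Suppose that $u_j\in\mathcal A_{2L}$, $z_j\in\mathcal B$ and $\phi_j\in\mathcal F$, for $1\le j\le n$, satisfy*
$$\|z_j-u_j\|_X\le\frac{\delta}{8K},\qquad|\phi_j(z_j)|\ge\delta,\qquad|\phi_j(z_i)|\le\delta e^{-\sqrt L/2}\quad(i<j).$$
*Then $\log n\le(1+o(1))\ell(\delta)$ as $\delta\to0$.*

### 4.2 Main result

**Theorem 4.3 (Sample complexity).** *In the setting of Theorem 3.3, let $u\in\mathcal U$. The total number of labels requested at times when $\varepsilon(t)\ge\varepsilon$ is at most*
$$\exp\big((1+o(1))\,\ell(\varepsilon)\big)\qquad\text{as }\varepsilon\to0.$$

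*Proof.* Consider the requests of a small level $\delta=e^{-L}$, made at times $t_j$ and points $z_j$. Since $\varepsilon(t)\ge8Re^{-t}$, we have $t_j\ge L-O(1)$, so $u(t_j)\in\mathcal A_{2L}$. Theorem 3.3 gives $\|z_j-u(t_j)\|_X\le\varepsilon(t_j)\le\delta/(8K)$.

Just before the $j$th request, $\sigma_{\mathcal D}(z_j)>\delta$. Together with (3.3), this provides the function $\phi_j$ required in Proposition 4.2. Sum the resulting bounds over the $O(\log(1/\varepsilon))$ small levels. The finitely many remaining levels contribute a constant, by the proof of Theorem 3.3. ∎

With $\varepsilon(t)=\max\{8Re^{-t},\varepsilon\}$, the theorem bounds the number of labels over the entire infinite run. With $\varepsilon(t)=8R\exp(-\log^2(1+t))$ there is no error floor: the error decays faster than every power of $t$, and only $t^{o(1)}$ labels are used up to time $t$. The algorithm does not need to know $\mathfrak h$.

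The next two corollaries are proved in Appendix B.

**Corollary 4.4 (Noisy labels).** *Suppose that evaluations of $G$ carry independent centered errors with bounded second moment in $V'$. For each fixed $p_0>0$, a total of $\varepsilon^{-2-o(1)}$ evaluations suffices to guarantee, with probability at least $1-p_0$, that $\|v(t)-u(t)\|_X\le\max\{8Re^{-t},\varepsilon\}$ for all $t$.*

**Corollary 4.5 (Offline training).** *There is $M(\varepsilon)=\exp((1+o(1))\ell(\varepsilon))$ such that the following hold for small $\varepsilon$. In both parts the labels are exact, and $v$ solves (3.2) with $v(0)=0$, $\mathcal E=0$ and a fixed surrogate.*

1. *There are at most $M(\varepsilon)$ snapshots of solutions in $\mathcal U$ such that every fitting surrogate gives $\limsup_{t\to\infty}\|v(t)-u(t)\|_X\le\varepsilon$ for every $u\in\mathcal U$.*
2. *Let $u$ be a stationary random element of $\mathcal U$. Independently of $u$, draw $M\ge M(\varepsilon)/p_0$ independent points from the law of $u(0)$. For each $t\ge2\log(1/\varepsilon)$, with probability at least $1-p_0$, every fitting surrogate gives $\|v(t)-u(t)\|_X\le\varepsilon$.*

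## 5 Optimality of the sample complexity

An *algorithm with budget $M$* is any measurable, possibly randomized, rule that outputs an estimate $v$. It sees the entire path $I_hu$ and makes at most $M$ adaptive requests. Each request returns either $G(z)$ at a chosen point or the full state $u(t)$ at a chosen time.

**Theorem 5.1 (Lower bound).** *Let $A$ satisfy Assumption 2.1, and fix $\beta$, $\mathfrak h>0$ and $\delta_0\in(0,1)$. There are $R,r,B,C_0,D$ with the following property. Let $I_h$ be linear, with $I_he_{j_*}=0$ for some $j_*>4$. If $\varepsilon$ is small enough, then for every algorithm with budget*
$$M\le\exp\big((1-\delta_0)\,\ell(\varepsilon)\big)$$
*there are $G$ in the full class and an admissible solution $u$ satisfying Assumption 2.3 such that*
$$\mathbb P\Big(\limsup_{t\to\infty}\|v(t)-u(t)\|_X\le\varepsilon\Big)<\tfrac12 .$$

The hypothesis on $I_h$ holds for every finite-rank spectral projection, and even when only one mode is unobserved. Since $\ell(\varepsilon)$ does not depend on $R,r,B,C_0,D$, neither the exponent $1/(2+a)$ nor the constant $c_*$ in Theorem 4.3 can be lowered.

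The proof is in Appendix C. A chaotic oscillator writes its symbols into many damped modes, using a code that makes as much of the past as possible readable by bounded analytic functions. An unknown function of that past then drives the unobserved mode.

## 6 Conclusions

For analytic parabolic systems, the number of labels needed for long-time tracking is governed to leading order by the entropy rate and Weyl's law. Nudging with on-demand training attains the optimal count at a fixed observation resolution.

The results count labels rather than arithmetic operations, and the $o(1)$ terms are not explicit. The lower bound concerns a black-box class. It does not say that the Navier–Stokes nonlinearity is itself a worst case, and its analyticity radius $r$ depends on $\delta_0$. White observation noise is not treated.

## Appendix A. Proofs of Lemma 2.4 and Proposition 4.1

Let $w$ be a difference of admissible solutions, or a solution of the equation linearized along one. Duhamel's formula and the singular Gronwall inequality [19] give
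$$\sup_{0\le s\le1}\|w(t+s)\|_X+\|A^\vartheta w(t+1)\|_H\le C\|w(t)\|_X.\tag{A.1}$$

*Proof of Lemma 2.4.* We use Ladyzhenskaya's covering argument. By (A.1) and compactness of $D(A^\vartheta)\subset X$, the time-one image of a set of diameter $d$ splits into a bounded number $Q$ of sets of diameter $d/e$.

Starting from $\mathcal B$, apply this $\lfloor1+\log(1/\delta)\rfloor$ times, with a finer fixed splitting at the first step. This divides the initial points of the segments into $O(\delta^{-\log Q})$ sets of diameter at most $\delta/C$. Each further unit of time costs a factor $Q$, and (A.1) controls intermediate times. ∎

### A.1 Three local estimates

Let $p(E)$ be the number of finitely supported multi-indices $\alpha$ with $\sum_j\alpha_j\lambda_j\le E$. For $\theta>0$,
$$\log p(E)\le\theta E-\sum_j\log(1-e^{-\theta\lambda_j}).$$
As $\theta\to0$, the right side is $\theta E+(1+o(1))z_a(\varkappa\theta)^{-1/a}$. Minimizing gives the Hardy–Ramanujan type bound
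$$\log p(E)\le(1+o(1))(bE)^{1/(1+a)}.\tag{A.2}$$

Fix $\eta\in(0,1/10)$ and put $q=1+\eta$. Let $P_k$ be the spectral projection of $A$ onto $[q^k,q^{k+1})$. Let $Y$ be the complex Banach space with norm
$$\|w\|_Y=\sup_{k\ge0}q^{k\vartheta}\|P_kw\|_H,$$
and let $B_\rho$ be its open ball of radius $\rho$. We have $\|w\|_Y\le\|A^\vartheta w\|_H$ and $\|w\|_X\le C_Y\|w\|_Y$. Put $\rho_0=r/(2C_Y)$.

Given an admissible $\bar u$, let $\Phi_{t,s}$ be the solution map from time $s$ to time $t$ of
$$\dot w+Aw=G(\bar u+w)-G(\bar u).$$

**Lemma A.1 (Complex flow).** *There is $\kappa\ge1$, independent of $\bar u$, such that $\Phi_{s+\tau,s}$ is holomorphic from $B_{\rho_0e^{-\kappa\tau}}$ to $Y$ for all $\tau\ge0$, and*
$$q^{k\vartheta}\|P_k\Phi_{s+\tau,s}(w)\|_H\le\big(\eta+(1-\eta)e^{-q^k\tau}\big)e^{\kappa\tau}\|w\|_Y.\tag{A.3}$$

*Proof.* Since $\vartheta<1/2$, we can choose $\kappa$ with $KC_Yq^{k\vartheta+(k+1)/2}\le\eta(q^k+\kappa)$ for all $k$. Take $s=0$. If $\|g(t)\|_{V'}\le KC_Ye^{\kappa t}y$, then
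$$q^{k\vartheta}\Big\|P_k\int_0^\tau e^{-(\tau-t)A}g(t)\,dt\Big\|_H\le\eta\,y\,e^{\kappa\tau}\big(1-e^{-(q^k+\kappa)\tau}\big).$$
The linear term contributes at most $e^{\kappa\tau}e^{-(q^k+\kappa)\tau}\|w\|_Y$.

The Duhamel map therefore preserves the set of $X$-continuous paths with $\sup_te^{-\kappa t}\|w(t)\|_Y\le\|w\|_Y$, and is an $\eta$-contraction in this weighted norm. Its iterates are holomorphic in $w$ and converge uniformly. Adding the two bounds gives (A.3). ∎

**Lemma A.2 (Decay).** *Let $0<\rho\le\rho_0$, $E\ge1$, $\Delta>0$ and $\omega_*>0$. Let $\mathcal O\subset\mathbb C^m$ be open and balanced. There are at most*
$$\lceil E\Delta/\eta\rceil\;p(qE)\;(1+E/\omega_*)^m$$
*linear conditions on $\psi\in H^\infty(B_\rho\times\mathcal O)$ that imply*
$$|\psi(\Phi_{t,t-\Delta}(w),y)|\le e^{-(1-2\eta)E\Delta}\|\psi\|_\infty\qquad\text{for }w\in B_{\rho e^{-\kappa\Delta}},\ y\in e^{-\omega_*\Delta}\mathcal O.$$

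*Proof.* Divide the interval into $\lceil E\Delta/\eta\rceil$ equal steps of length $\tau\le\eta/E$. It suffices to treat one step, since we can then repeat the argument for the composed function, which depends linearly on $\psi$.

Require the Taylor coefficient of $w^\alpha y^\gamma$ at the origin to vanish whenever $\sum\alpha_j\lambda_j\le qE$ and $|\gamma|\le E/\omega_*$.

Put $\omega_k=\min\{q^k,E\}$ and $\zeta_0=(1-2\eta)\tau$. For $0\le x\le\eta$ we have $\eta+(1-\eta)e^{-x}\le e^{-(1-2\eta)x}$. By (A.3), for $w\in B_{\rho e^{-\kappa\tau}}$ and $y\in e^{-\omega_*\tau}\mathcal O$, the function
$$g(\zeta)=\psi\Big(\sum_ke^{(\zeta_0-\zeta)\omega_k}P_k\Phi_{t,t-\tau}(w),\ e^{(\zeta_0-\zeta)\omega_*}y\Big)$$
is holomorphic and bounded by $\|\psi\|_\infty$ on $\operatorname{Re}\zeta\ge0$.

As $\operatorname{Re}\zeta\to\infty$, discarding the shells with $q^k\ge E$ changes $g$ by $O(e^{-E\operatorname{Re}\zeta})$. Finitely many variables remain. The Taylor series in these variables converges absolutely near zero, and each surviving monomial decays at rate at least $E$. Hence $e^{E\zeta}g(\zeta)$ is bounded on the half-plane. The Phragmén–Lindelöf principle gives $|g(\zeta_0)|\le e^{-E\zeta_0}\|\psi\|_\infty$. ∎

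Lemma A.2 shrinks the domain. The next lemma restores it at the price of boundedly many new variables. For a large integer $\Delta$, put
$$\Delta'=\lceil\eta\Delta\rceil+1,\qquad\rho=e^{-4\kappa\Delta},\qquad\rho'=e^{-5\kappa\Delta}.$$

**Lemma A.3 (Reset).** *There is $J$, independent of $\Delta$ and $\bar u$, with the following property for large $\Delta$. For each map $\Phi=\Phi_{s+\Delta',s}$, there is a linear operator $\Lambda$ on $Y$ of rank at most $J$ and norm at most $2e^{\kappa\Delta}$ such that $\|\Phi(w)-\Lambda w\|_Y\le\rho'/2$ on $B_{2\rho}$.*

*Proof.* By (A.1), the $j$th singular value on $X$ of a unit-time linearization is at most $C\lambda_j^{\beta-\vartheta}$. Choose $J$ so that the geometric mean of the first $J$ of these bounds is at most $e^{-2\kappa/\eta}$.

The product of the first $J$ singular values is submultiplicative. Hence the linearization over the first $\Delta'-1$ units of time is within $e^{-2\kappa\Delta}$ of an operator of rank at most $J$ on $X$. The last unit maps $X$ boundedly into $Y$. This gives $\Lambda$ with $\|D\Phi(0)-\Lambda\|\le Ce^{-2\kappa\Delta}$ on $Y$.

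Lemma A.1 and Cauchy's estimates give $\|D\Phi(0)\|\le e^{\kappa\Delta}$ and $\|\Phi(w)-D\Phi(0)w\|_Y\le Ce^{2\kappa\Delta}\rho^2$ on $B_{2\rho}$. The total error is $O(e^{-6\kappa\Delta})$. ∎

### A.2 Proof of Proposition 4.1

Define $\ell$ by $(1-5\eta)\ell^{2+a}=c_*L$, and set
$$\Delta=\lfloor\sqrt\ell\rfloor,\qquad\Delta_1=\Delta+\Delta',\qquad n=\lfloor\ell/(\mathfrak h\Delta_1)\rfloor,\qquad t_k=-k\Delta_1,\qquad\delta=e^{-7\kappa\Delta}.$$
After a time shift, each point of $\mathcal A_L$ is the endpoint $u(0)$ of a history of length at least $\sqrt L$. Note that $\ell=o(\sqrt L)$.

**Step 1: a tree of histories.** Let $0\le k\le n$. By Assumption 2.3 and (A.1), the histories split into $\exp(\mathfrak hk\Delta_1+O(\sqrt\ell))$ cells whose $Y$-diameter on $[t_{k+1},0]$ is at most $\delta$. Call these the cells of depth $k$, and choose a reference history in each. The parent of a cell of depth $k+1$ is the cell of depth $k$ that contains its reference.

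Assign to each history $u$ its cell of depth $n$ and all ancestors of that cell. If $\bar u$ is the reference of the ancestor of depth $k$, then
$$\|u-\bar u\|_Y\le(n+1)\delta\quad\text{on }[t_{k+1},0].\tag{A.4}$$

**Step 2: functions on the tree.** To each cell of depth $k$ we attach a function $\psi\in H^\infty(B_\rho\times\mathcal O)$. It depends linearly on $\phi$, and $\mathcal O$ has dimension at most $Jk$. At depth zero, let $\psi(w)=\phi(\bar u(0)+w)$.

Suppose that a cell of depth $k$ has reference $\bar u$ and function $\psi$. Along $\bar u$, put $\Phi'=\Phi_{t_k-\Delta,\,t_{k+1}}$, and let $\Lambda$ be the operator that Lemma A.3 gives for $\Phi'$. For a child with reference $\tilde u$, put $d=(\tilde u-\bar u)(t_{k+1})$ and define
$$\tilde\psi(w,y,y')=\psi\Big(\Phi_{t_k,\,t_k-\Delta}\big((\Phi'-\Lambda)(w+d)+y'\big),\ y\Big).\tag{A.5}$$
With $\omega_*=1/(n\Delta)$, its domain is
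$$w\in B_\rho,\qquad y\in e^{-\omega_*\Delta}\mathcal O,\qquad y'\in\operatorname{ran}\Lambda\cap B_{\rho'/2}.$$
By Lemma A.3, the argument of $\Phi_{t_k,t_k-\Delta}$ lies in $B_{\rho'}=B_{\rho e^{-\kappa\Delta}}$. So (A.5) is well defined.

Along the branch of a history $u$, choose $y'=\Lambda(u-\bar u)(t_{k+1})$ at each stage. By (A.4), $\|y'\|_Y\le2(n+1)e^{-6\kappa\Delta}<\rho'/(2e)$, so this value stays in its domain through all later shrinkings. With this choice the two terms involving $\Lambda$ cancel. By induction, at each depth $k$ of the branch,
$$\phi(u(0))=\psi\big((u-\bar u)(t_k),y\big)\quad\text{for some }y\in\mathcal O.\tag{A.6}$$

**Step 3: counting.** At each cell of depth $k<n$, impose the conditions of Lemma A.2 with
$$E_k=\frac{(\ell-\mathfrak hk\Delta_1)^{1+a}}{qb}.$$
By (A.2) and $n=O(\sqrt\ell)$, there are at most $\exp(\ell-\mathfrak hk\Delta_1+o(\ell))$ conditions per cell. The total is at most $e^{\ell+o(\ell)}$.

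If $\phi$ satisfies them all, passing from depth $k$ to depth $k+1$ multiplies the supremum norm by at most $e^{-(1-2\eta)E_k\Delta}$. A Riemann sum gives
$$(1-2\eta)\Delta\sum_{k<n}E_k=\Big(\frac{1-2\eta}{(1+\eta)^2}+o(1)\Big)\frac{\ell^{2+a}}{c_*}\ge L.$$
By (A.6), $\sup_{\mathcal A_L}|\phi|\le e^{-L}\|\phi\|_\infty$ on a subspace of codimension at most $e^{\ell+o(\ell)}$.

Extend each point evaluation from this subspace by the Hahn–Banach theorem. The result is an operator into $\ell^\infty(\mathcal A_L)$ of norm at most $e^{-L}$. Let $\mathsf R_L$ be the restriction map minus this operator. It vanishes on the subspace, so its rank is at most $e^{\ell+o(\ell)}$. Since $\eta$ was arbitrary, the proposition follows. ∎

## Appendix B. Proofs of Proposition 4.2 and the corollaries

*Proof of Proposition 4.2.* Put $w_j=z_j-u_j$, and write $\|\cdot\|_1$ for the trace norm. We use two bounds for matrices of size $n_0\times n_0$:
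$$\|(\langle g_i,w_j\rangle_X)\|_1\le n_0\max_i\|g_i\|_X\max_j\|w_j\|_X,\qquad\|(m_{ij})\|_1\le n_0^{3/2}\max_{i,j}|m_{ij}|.\tag{B.1}$$

**Step 1: a summable expansion.** For large integers $m$, the operator $\mathsf R_{m+1}-\mathsf R_m$ into $\ell^\infty(\mathcal A_{m+1})$ has norm at most $2e^{-m}$ and rank $e^{o(m)}$. Telescope from a fixed $m$ up to $\lceil L\rceil$, and expand each term in an Auerbach basis of its range. For $z\in\mathcal A_{2L}$ and $\psi\in H^\infty(\mathcal T_{r/2})$, this gives
$$\psi(z)=\sum_ka_kf_k(z)\Lambda_k(\psi)+O(\delta)\|\psi\|_\infty.\tag{B.2}$$
Here $|f_k|\le1$, the linear functionals $\Lambda_k$ have norm at most one, and the $a_k\ge0$ form an initial segment of a summable sequence independent of $L$.

Discretizing the values of boundedly many $f_k$, we split the indices $j$ into $O(1)$ classes on each of which
$$\sum_ka_k\max_{j,j'}|f_k(u_j)-f_k(u_{j'})|\le\tfrac12.\tag{B.3}$$
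Let $L'=L+\sqrt L$, and let $N=\exp((1+o(1))\ell(\delta))$ be an integer bound on the rank of $\mathsf R_{L'}$. It suffices to show that no class has $n_0:=\lceil L^2\rceil N$ elements. Suppose that one does, and relabel them $1,\dots,n_0$ in their original order.

**Step 2: the first-order term.** Apply (B.2) to $\psi=D\phi_i(\cdot)w$, whose norm is at most $K\|w\|_X$. The map $w\mapsto\Lambda_k(D\phi_i(\cdot)w)$ is a linear functional on $X$ of norm at most $K$. Compare $D\phi_i(u_j)w_j$ with $D\phi_i(u_1)w_j$, and use (B.1) and (B.3) to obtain
$$\big\|(D\phi_i(u_j)w_j)_{ij}\big\|_1\le\frac{n_0\delta}8+\frac{n_0\delta}{16}+O(n_0^{3/2}\delta^2).$$

**Step 3: the determinant.** Let $\mathsf T_{ij}=\phi_i(z_j)$ for $j\ge i$, and $\mathsf T_{ij}=0$ otherwise. Then $|\det\mathsf T|\ge\delta^{n_0}$. Taylor's formula and the hypotheses give, for all $i,j$,
$$\mathsf T_{ij}=(\mathsf R_{L'}\phi_i)(u_j)+D\phi_i(u_j)w_j+O(\delta e^{-\sqrt L/2}).$$
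Since $\log n_0=o(\sqrt L)$, the matrix $\mathsf T$ is within $n_0\delta/4$, in trace norm, of a matrix of rank at most $N$.

The first $N$ singular values of $\mathsf T$ are at most $n_0B$, and the others have mean at most $\delta/2$. By the arithmetic–geometric mean inequality,
$$\delta^{n_0}\le(n_0B)^N(\delta/2)^{n_0-N}.$$
This forces $n_0/N=O(L)$, a contradiction for large $L$. ∎

*Proof of Corollary 4.4.* For the stated tolerance, a constant $\eta=\varepsilon^{1+o(1)}$ satisfies (3.3) at all times. Let $M=\varepsilon^{-o(1)}$ be the bound in Theorem 4.3. Form each label by averaging $\lceil CM/(p_0\eta^2)\rceil$ evaluations. By Chebyshev's inequality and a union bound, the first $M$ labels all have error at most $\eta$ with probability at least $1-p_0$. On this event Theorems 3.3 and 4.3 apply, and no further request occurs. ∎

*Proof of Corollary 4.5.* Put $L=\log(1/\varepsilon)$ and $\delta=\varepsilon/L^2$.

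For part 1, keep adding points of $\mathcal A_{2\log(1/\delta)}$ at which $\sigma_{\mathcal D}>\delta$. Proposition 4.2 bounds the number of steps. When the process stops, (3.1) gives $\|(\widehat G-G)(u(t))\|_{V'}\le2\delta$ for all large $t$. Now apply Lemma 3.1.

For part 2, fix a time $s$ and adjoin $u(s)$ to the sample. Call one of these $M+1$ points *bad* if some $\phi\in\mathcal F$ has modulus above $\delta$ there and below $\delta\exp(-\frac12|\log\delta|^{1/2})$ at all the others. By stationarity, Proposition 4.2 applies, so at most $\exp((1+o(1))\ell(\varepsilon))$ points are bad. By exchangeability, $u(s)$ is bad with probability at most this number divided by $M+1$. If it is not bad, then $\sigma_{\mathcal D}(u(s))\le\delta$.

To pass from single times to an interval, we use analyticity in time. Admissible solutions are uniformly bounded in $D(A^\vartheta)$ after time one. Picard iteration in a complex time sector [19] therefore extends them, with values in $\mathcal T_{r/2}$, to a disc of fixed radius around each time $s\ge2$.

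Cover $[t-3L/2,t]$ by $O(L)$ intervals of a sufficiently small fixed length, and place $\lceil L\rceil$ Chebyshev nodes in each. With probability at least $1-p_0$, no node is bad; the factor $O(L^2)$ is absorbed in $M(\varepsilon)$. Interpolation then gives $\|(\widehat G-G)(u(s))\|_{V'}=O(L\delta+e^{-2L})=o(\varepsilon)$ on the whole interval.

Lemma 3.1 with a constant $\varrho$ bounds the error at time $t-3L/2$ by a constant. A second application, started at that time, completes the proof. ∎

## Appendix C. Proof of Theorem 5.1

Fix a large integer $m$ and a small $\eta>0$, both depending on $\delta_0$. For a large integer $Q$, put $[Q]=\{1,\dots,Q\}$ and
$$s=\log Q,\qquad n=\lceil s^2\rceil,\qquad\omega_i=\lceil(i+1)^a\rceil\quad(1\le i\le n),\qquad\mathsf W=\frac{s^{1+a}(m+1)^{2+a}}{(2+a)\varkappa b}.$$

### C.1 A finite interpolation problem

**Lemma C.1.** *For every large $Q$ there is $C_Q$ with the following property. For each $q\in(0,1]$, there are maps $\gamma_1,\dots,\gamma_m:[Q]\to[-1,1]^n$ and a set $\Sigma\subset[Q]^m$ with $|\Sigma|\ge Q^{(1-\eta)m}$ such that the points*
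$$\mathsf y(\sigma)_i=\sum_{k=1}^mq^{k\omega_i}\gamma_k(\sigma_k)_i,\qquad\sigma\in\Sigma,$$
*have real polynomials $\chi_\sigma$ with $\chi_\sigma(\mathsf y(\sigma'))=\mathbf 1_{\sigma=\sigma'}$. These polynomials have degree at most $C_Q$ and coefficients bounded by $C_Qq^{-\mathsf W}$.*

*Proof.* In this proof, asymptotic notation refers to $s\to\infty$ with $m$ fixed.

**Step 1: Fock space.** Consider the Hilbert space of entire functions of $\xi\in\mathbb C^n$ with orthonormal basis $\xi^\alpha/\sqrt{\alpha!}$. The weight operator $\mathsf N=\sum_i\omega_i\xi_i\partial_i$ has integer eigenvalues $d$ and eigenprojections $\Pi_d$. The operators
$$\mathsf D_\gamma f(\xi)=e^{\gamma\cdot\xi-|\gamma|^2/2}f(\xi-\bar\gamma),\qquad\gamma\in\mathbb C^n,$$
are unitary. They compose additively in $\gamma$ up to a phase, and $\mathsf D_\gamma^*\partial_i\mathsf D_\gamma=\partial_i+\gamma_i$.

Put $Z(\theta)=\operatorname{tr}e^{-\theta\mathsf N}$, $\rho_\theta=e^{-\theta\mathsf N}/Z(\theta)$ and $\nu_i(\theta)=(e^{\theta\omega_i}-1)^{-1}$, with $\rho_\infty=\Pi_0$. For $\theta<\theta'\le\infty$, let $\gamma$ have independent circular Gaussian coordinates with $\mathbb E|\gamma_i|^2=v_i:=\nu_i(\theta)-\nu_i(\theta')$. Then
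$$\mathbb E\,\mathsf D_\gamma\rho_{\theta'}\mathsf D_\gamma^*=\rho_\theta.\tag{C.1}$$
For $\theta'=\infty$, this follows from $\mathbb E\,e^{-|\gamma_i|^2}|\gamma_i|^{2j}/j!=v_i^j/(1+v_i)^{j+1}$. The general case follows by adding independent Gaussians.

Let $E(\theta)=\sum_i\omega_i\nu_i(\theta)$. For $\theta\asymp s^{-a}$, Riemann sums give $\log Z\sim z_a\theta^{-1/a}$ and $\theta E\sim(z_a/a)\theta^{-1/a}$. We can therefore choose $\theta_1<\dots<\theta_m$ of order $s^{-a}$ so that $E_k=E(\theta_k)$ satisfies
$$\theta_kE_k+\log Z(\theta_k)=(m+1-k)s+o(s),\qquad E_k\sim\frac{((m+1-k)s)^{1+a}}{\varkappa b}.\tag{C.2}$$
Set $\theta_{m+1}=\infty$ and $E_{m+1}=0$.

**Step 2: random coding.** For now the maps $\gamma_k$ may be complex. Let $W_{m+1}$ be the constants. Given $W_{k+1}$ and $\gamma_k$, let $W_k$ be the span of
$$\Pi_d\big(e^{\gamma_k(j)\cdot\xi}f\big),\qquad j\in[Q],\quad f\in W_{k+1},\quad d\le\bar E_k,$$
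with cutoffs $\bar E_k=E_k+o(s^{1+a})$ chosen below. Each $W_k$ is a space of polynomials, graded by weight and closed under differentiation. Hence it is closed under translation.

We show by downward induction that $\gamma_k$ can be chosen so that $W_k$ has a homogeneous piece of weight $E_k+o(s^{1+a})$ and dimension at least $e^{(m+1-k)s-o(s)}$.

Let $\Pi'$ project onto such a piece of $W_{k+1}$, of weight $d$ and dimension $N'$. Take $\gamma$ as in (C.1), with $(\theta,\theta')=(\theta_k,\theta_{k+1})$. For a unit vector $f$ in the piece, expanding $\mathsf D_\gamma^*\mathsf N\mathsf D_\gamma$ gives
$$\mathbb E\|(\mathsf N-d-E_k+E_{k+1})\mathsf D_\gamma f\|^2=\sum_i\omega_i^2v_i\big(1+2\|\partial_if\|^2+v_i\big)=O(s^{1+2a}).$$
Here we used $\omega_iv_i\le1/\theta_k$, $\sum\omega_i\|\partial_if\|^2=d$ and $\sum\omega_i^2\nu_i(\theta_k)=O(s^{1+2a})$.

By Chebyshev's inequality, there is a window of weights of width $o(s^{1+a})$ around $E_k$ whose projection $\Pi$ satisfies
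$$\mathbb E\operatorname{tr}\mathsf A_\gamma\ge N'/2,\qquad\text{where }\mathsf A_\gamma=\Pi\,\mathsf D_\gamma\Pi'\mathsf D_\gamma^*\,\Pi .$$
Let $\bar E_k$ be the top of this window. By (C.2),
$$\Pi'\le e^{(m-k)s+o(s)}\rho_{\theta_{k+1}},\qquad\Pi\rho_{\theta_k}\Pi\le e^{-(m+1-k)s+o(s)}I.$$
Thus (C.1) gives $\mathbb E\mathsf A_\gamma\le Q^{-1}e^{o(s)}I$. Also $0\le\mathsf A_\gamma\le I$ and $\operatorname{tr}\mathsf A_\gamma\le N'$.

Draw $\gamma_k(1),\dots,\gamma_k(Q)$ independently, and put $\mathsf S=\sum_j\mathsf A_{\gamma_k(j)}$. The preceding bounds give
$$\mathbb E\operatorname{tr}\mathsf S\ge QN'/2,\qquad\mathbb E\operatorname{tr}\mathsf S^2\le QN'e^{o(s)}.$$
By Cauchy–Schwarz, $\mathbb E\operatorname{rank}\mathsf S\ge(\mathbb E\operatorname{tr}\mathsf S)^2/\mathbb E\operatorname{tr}\mathsf S^2\ge QN'e^{-o(s)}$.

The range of $\mathsf S$ lies in $\Pi W_k$, because $W_{k+1}$ is closed under translation. The window contains only $e^{o(s)}$ weights, so some draw and some weight complete the induction.

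**Step 3: evaluation matrices.** For $\mathbf d=(d_1,\dots,d_m)$ with $d_k\le\bar E_k$, let $\mathsf M_{\mathbf d}$ be the matrix with columns
$$\Pi_{d_1}e^{\gamma_1(\sigma_1)\cdot\xi}\,\Pi_{d_2}e^{\gamma_2(\sigma_2)\cdot\xi}\cdots\Pi_{d_m}e^{\gamma_m(\sigma_m)\cdot\xi}\,1,\qquad\sigma\in[Q]^m.$$
The columns of these $e^{o(s)}$ matrices span $W_1$, so one of them has rank at least $Q^me^{-o(s)}$. Fix it. Its minors are polynomials in the $\gamma_k(j)$, so the rank bound also holds for some choice of all $\gamma_k(j)$ in $[-1,1]^n$. By (C.2), $\sum_kd_k\le\mathsf W$ for large $s$.

Put $y_i=\sum_k(q_1\cdots q_k)^{\omega_i}\gamma_k(\sigma_k)_i$, and let $\mathsf E(q_1,\dots,q_m)$ be the matrix with columns $\Pi_{d_1}e^{y\cdot\xi}$. Its entries are the monomial values $y^\alpha/\sqrt{\alpha!}$ with $\sum\omega_i\alpha_i=d_1$. It has degree at most $d_1$ in each $q_k$, and its coefficient of $\prod q_k^{d_k}$ is $\mathsf M_{\mathbf d}$.

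Lagrange interpolation writes $q^{\sum d_k}\mathsf M_{\mathbf d}$ as a linear combination of the matrices $\mathsf E(c_1q,\dots,c_mq)$. Here $c$ ranges over a fixed grid of $(d_1+1)^m=e^{o(s)}$ points in $(0,1]^m$, and the coefficients do not depend on $q$. By the singular value inequality for sums, one of these matrices has at least $N_0=\lceil Q^{(1-\eta)m}\rceil$ singular values above $q^{\mathsf W}/C_Q$. Absorb the corresponding factors $(c_1\cdots c_k)^{\omega_i}$ into $\gamma_k$.

We obtain an $N_0$-dimensional space of real polynomials whose coefficient norms are at most $C_Qq^{-\mathsf W}$ times the norms of their values on the $Q^m$ points $\mathsf y(\sigma)$. Choose $N_0$ of the points to maximize the absolute interpolation determinant of this space. By Cramer's rule, the Lagrange polynomials are bounded by one on all $Q^m$ points. Enlarging $C_Q$ finishes the proof. ∎

### C.2 Realization by a parabolic system

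Fix $Q$ so large that Lemma C.1 holds and
$$\tau:=\frac{P\log2}{\mathfrak h}\le\frac{(1+\eta)s}{\mathfrak h},\qquad\text{where }P=\lceil\log_2(mQ+1)\rceil.$$
Let $x_j$ be the coordinates in the orthonormal basis $\hat e_j=\lambda_j^{-\beta}e_j$ of $X$. Then (1.1) reads $\dot x_j=-\lambda_jx_j+G_j(x)$. A real holomorphic map with finitely many nonzero components lies in the full class if $\sum_j\sup_{\mathcal T_r}|G_j|\le B$. We will take $r\le1$.

**Step 1: the driver.** We use the following classical fact [22, §§4.5, 5.3]. For small $\epsilon\ne0$, an iterate of the period map of $\ddot x=x-x^3+\epsilon\cos t$ has a hyperbolic invariant set on which it is conjugate to the full two-shift. Points whose symbols agree for $|i|\le k$ are exponentially close in $k$.

Group $P$ binary symbols into one letter, and rescale time so that a letter lasts $\tau$. Adjoin the clock $(x_3,x_4)=(\cos(2\pi t/\tau),\sin(2\pi t/\tau))$. The forcing is a polynomial in $x_3$, so we obtain a polynomial vector field for $(x_1,\dots,x_4)$.

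Each sequence of letters is realized by an orbit in a fixed compact set. At times in $\tau\mathbb Z$, the point $(x_1,x_2)$ lies in the compact piece labeled by the current letter, and different pieces are disjoint. We use only a blank letter and letters $(k,j)\in[m]\times[Q]$.

Choose $d_0$ so that the pieces are more than $4d_0$ apart. Choose $\tau_0<\tau/2$ so that $(x_1,x_2)$ moves by at most $d_0$ in time $\tau_0$.

**Step 2: memory modes.** Let $T>j_*$ be a large integer. Asymptotic notation now refers to $T\to\infty$. For $1\le i\le n$, *band $i$* consists of the modes $iT<j\le(i+1)T$. Put
$$\tilde\lambda_j=\lambda_j-j^{-2},\qquad\zeta_j=e^{-\tau\tilde\lambda_j},\qquad q=e^{-(1+\eta)\varkappa\tau T^{1+a}},\qquad\Xi=C_1T^{1+a},$$
where $C_1$ is chosen below. Apply Lemma C.1 with this $q$. In band $i$ we have $1\le\tilde\lambda_j\le(1+o(1))\varkappa\omega_iT^a$, so $\zeta_j^T\ge q^{\omega_i}$.

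For $j$ in band $i$, consider the function on $\mathbb R^2$ that equals
$$(q^{\omega_i}\zeta_j^{-T})^{k-1}\gamma_k(j')_i\in[-1,1]$$
on the $2d_0$-neighborhood of the piece $(k,j')$, for each such piece, and vanishes elsewhere. Let $f_j$ be its convolution with a centered Gaussian of covariance $\Xi^{-1}I$. Define
$$\varpi=\exp\big(-\tfrac\Xi2((x_3-1)^2+x_4^2)\big).$$
The product $\varpi f_j$ is entire and bounded by $e^{\Xi r^2}$ on $\mathcal T_r$. With $\mathsf a=e^{-\Xi r^2}/(nT)$, let
$$\dot x_j=-\tilde\lambda_jx_j+\mathsf a\,\varpi(x_3,x_4)f_j(x_1,x_2).\tag{C.3}$$
We take the solution of (C.3) that is bounded on $\mathbb R$, and set all remaining modes to zero. Call the resulting model $G^0$. The bounds on $G^0$ and on these orbits do not depend on $T$.

Within time $\tau_0$ of $\tau\mathbb Z$, the value of $f_j$ differs by $O(e^{-c\Xi})$ from the constant assigned to the current letter, which is zero for a blank. At all other times $\varpi\le e^{-c\Xi}$. Here $c>0$ depends only on the driver.

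**Step 3: reading the memory.** To $\boldsymbol\sigma=(\sigma^0,\dots,\sigma^{T-1})\in\Sigma^T$ associate a word of $mT$ letters. Counting backward from its end and starting at zero, position $(k-1)T+g$ carries the letter $(k,\sigma^g_k)$.

Let $u^0$ be an orbit in which every such word occurs infinitely often in the future, each time preceded by at least $\Xi$ blanks. A *test time* for $\boldsymbol\sigma$ is the time $\tau/2$ after the last letter of an occurrence. Integrating (C.3) shows that, at such a time and for $j$ in band $i$,
$$x_j=\mathsf a\Big(\varpi_j\,q^{-\omega_i}\sum_{g<T}\zeta_j^g\,\mathsf y(\sigma^g)_i+O(e^{-c\Xi})\Big),\qquad\varpi_j:=\zeta_j^{1/2}\int_{-\tau_0}^{\tau_0}e^{\tilde\lambda_jt}\,\varpi\,dt\ge e^{-O(T^a)}.$$

The rates $\tilde\lambda_j$ in a band are at least $c'T^{-3}$ apart. By Lagrange's formula, the inverse of the Vandermonde matrix $(\zeta_j^g)$ of band $i$ has norm at most $\exp((1+o(1))\varkappa\tau\omega_iT^{1+a})$. For large $T$ this is at most $q^{-\omega_i}\min_j\varpi_j$. Hence there are linear forms $y_{g,i}$ in the memory modes, of norm at most $\mathsf a^{-1}$, such that at the test times for $\boldsymbol\sigma$,
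$$y_{g,i}(u^0)=\mathsf y(\sigma^g)_i+O(Te^{-c\Xi}).$$

Define the $N=|\Sigma|^T$ polynomials
$$\chi_{\boldsymbol\sigma}(x)=\prod_{g<T}\chi_{\sigma^g}\big(y_{g,1}(x),\dots,y_{g,n}(x)\big).$$
Choose $C_1$, independently of $r$, so that $Tq^{-\mathsf W}e^{-c\Xi}=O(e^{-T})$. At a test time, each vector $(\chi_\sigma(y_g))_{\sigma\in\Sigma}$ is then within $O(e^{-T})$ of the coordinate vector of $\sigma^g$. Taking tensor products, at every test time for $\boldsymbol\sigma$ we get
$$\sum_{\boldsymbol\sigma'}\big|\chi_{\boldsymbol\sigma'}(u^0)-\mathbf 1_{\boldsymbol\sigma'=\boldsymbol\sigma}\big|=o(1).\tag{C.4}$$

Put $L_T=\mathsf W\varkappa\tau T^{2+a}$. On any fixed complex ball of $X$, Lemma C.1 gives
$$\log|\chi_{\boldsymbol\sigma}|\le(1+\eta)L_T+C_QC_1r^2T^{2+a}+O(T\log T).$$
We now fix $r$ so small that this is at most $(1+2\eta)L_T$ for large $T$.

### C.3 The unobserved mode

Let $\delta_T=e^{-(1+3\eta)L_T}$. For $\mathbf c\in\mathbb R^N$, put $\chi^{\mathbf c}=\delta_T\sum c_{\boldsymbol\sigma}\chi_{\boldsymbol\sigma}$ and
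$$G^{\mathbf c}=G^0+\Big(\lambda_{j_*}\chi^{\mathbf c}+\sum_j(G^0_j-\lambda_jx_j)\,\partial_j\chi^{\mathbf c}\Big)\hat e_{j_*}.$$
By the chain rule, $u^{\mathbf c}=u^0+\chi^{\mathbf c}(u^0)\hat e_{j_*}$ solves (1.1) with $G=G^{\mathbf c}$. Its observations do not depend on $\mathbf c$.

**The assumptions hold.** Suppose that $\|\mathbf c\|_\infty\le N$. Since $\log N=O(T)$, the function $\chi^{\mathbf c}$, its gradient and $G^{\mathbf c}-G^0$ all tend to zero uniformly on $\mathcal T_r$. So $R$ and $B$ can be chosen independently of $T$, $\mathbf c$ and $j_*$.

Along the orbit, each mode in (C.3) is an exponentially weighted integral of the driver's past. The forcing terms have total size at most $1$ and total Lipschitz constant at most $1/r$. A segment of $u^{\mathbf c}$ of length $s'$ is therefore determined within $\delta$ by two pieces of data:

- the clock phase, to within a fixed multiple of $\delta$;
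- the letters in a window of length $s'+O(1+\log(1/\delta))$.

There are at most $e^{\mathfrak h\tau}$ choices per letter. Hence Assumption 2.3 holds, with $C_0$ and $D$ independent of $T$, $\mathbf c$ and $j_*$.

**No algorithm with budget $N/2$ succeeds.** Draw $\mathbf c$ from the standard Gaussian distribution on $\mathbb R^N$. Each request reveals at most one linear functional of $\mathbf c$. Conditionally on the algorithm's random seed and on all its answers, $\mathbf c$ is Gaussian, and its covariance is an orthogonal projection of rank at least $N/2$. Some coordinate $c_{\boldsymbol\sigma}$ thus has conditional variance at least $1/2$.

By (C.4), at every test time for this $\boldsymbol\sigma$, the unobserved coordinate of $u^{\mathbf c}$ is conditionally Gaussian with standard deviation at least $\delta_T/2$. The output $v$ is fixed by the conditioning. The conditional probability that the error at such a time is at most $2\varepsilon$ is therefore $O(\varepsilon/\delta_T)$. There are infinitely many such times, so Fatou's lemma gives
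$$\mathbb P\Big(\limsup_{t\to\infty}\|v(t)-u^{\mathbf c}(t)\|_X\le\varepsilon\Big)=O(\varepsilon/\delta_T).$$

Let $T$ be the largest integer with $(1+4\eta)L_T\le\log(1/\varepsilon)$. As $\varepsilon\to0$, this probability tends to zero, and so does $\mathbb P(\|\mathbf c\|_\infty>N)$. Hence the algorithm succeeds with probability below $1/2$ for some $\mathbf c$ with $\|\mathbf c\|_\infty\le N$.

Finally,
$$\log N\ge(1-\eta)\,msT,\qquad\log\frac1\varepsilon\le(1+4\eta+o(1))(1+\eta)\,\frac{((m+1)sT)^{2+a}}{c_*}.$$
For $m$ large and $\eta$ small, these give $\log(N/2)\ge(1-\delta_0)\ell(\varepsilon)$ for all small $\varepsilon$. This proves Theorem 5.1. ∎
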